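\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\hop}{\mathrm{hop}}

\title{Packet-oblivious Stable Routing without the Factor $e$\\ in Multi-hop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A routing protocol is \emph{stable} if it keeps the number of undelivered packets bounded. We consider synchronous radio networks in which every link is blocked by fewer than $K$ other links, and an adversary injects packets with prescribed paths at rate at most $\rho$ per link. Cholvi, Garncarek, Jurdzi\'nski and Kowalski gave a packet-oblivious protocol that does not know the topology and is stable for $\rho<1/(eK)$.

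We remove the factor $e$ asymptotically. Our protocol is stable up to the rate $1/(K+O(K^{2/3}))$. Given a bound $D$ on the degree and any $\eta>0$, it is stable up to the rate $(1-\eta)/(D+1)^2$. In the worst case both rates are optimal within a factor $1+o(1)$ as the degrees grow and $\eta\to0$, even among protocols that know the whole network. The protocol is deterministic, keeps no state between rounds and sends no control messages. It uses the round number, the injection times and routes of the queued packets, and bounds on the node identifiers and on $K$ or $D$. As in the earlier work, a packet stays in its queue until it is transmitted successfully.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Adversarial queuing theory asks how much traffic a network can carry with bounded queues when nothing is assumed about the arrivals except their rate and burstiness. It was developed for wired networks by Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}. In a wireless network, simultaneous transmissions may destroy each other, so a protocol must decide when to transmit as well as what to transmit.

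Chlebus et al.~\cite{CKR} studied adversarial traffic on a single shared channel, and Garncarek et al.~\cite{GJK18,GJK19} examined memoryless policies on such a channel. Kesselheim~\cite{Kes} obtained distributed stable protocols for a range of interference models. For stochastic single-hop traffic, optimal throughput can be reached by randomized protocols that sense the medium and keep state~\cite{SS}.

The closest work to ours is that of Cholvi, Garncarek, Jurdzi\'nski and Kowalski~\cite{CGJK}, on deterministic \emph{packet-oblivious} protocols for multi-hop radio networks. In these protocols a node consults only hardwired data and the injection-time parameters of the packets it holds. Let $K-1$ bound the in-degree of the conflict graph. Using \emph{universally strong selectors} as transmission schedules, they proved stability for $\rho<1/(eK)$ without knowledge of the topology~\cite[Theorem~3 and Corollary~2]{CGJK}. The selectors needed for this rate come from the probabilistic method. Their polynomial-time construction gives $\rho<1/(4K\log_K M)$, where $M$ bounds the number of links. To our knowledge, these are the best published rates for this class of protocols. The order $1/K$ is optimal, and better selectors cannot improve the constant $1/e$ asymptotically (see Section~\ref{sec:optimality}).

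\paragraph*{Our results}

We show that the optimal constant for packet-oblivious, local-knowledge protocols is $1$. For an integer $K\ge2$, let
\[
\Lambda(K)=\min\Bigl\{\frac{3K}{2}+1,\ \ K+\frac{2K}{\kappa}+\kappa^2+\kappa\Bigr\},
\qquad \kappa=\lceil K^{1/3}\rceil .
\]
Thus $\Lambda(K)\le 2K$ for every $K$, and $\Lambda(K)=K+O(K^{2/3})$. For any $\eta>0$, our algorithm \textsc{Probe-plus-Order} is stable for $\rho\le(1-\eta)/\Lambda(K)$, whatever the burstiness (Theorem~\ref{thm:main}). With small $\eta$, this exceeds $1/(eK)$ for every $K$, by a factor that approaches $e$ for large $K$. In terms of a bound $D$ on the degree, the rate of~\cite{CGJK} is $1/(eD(D+1))$ and ours is $(1-\eta)/(D+1)^2$. No protocol can guarantee more than $1/(D(D+1))$. For fixed $\eta$ our algorithm runs in polynomial time, so it also removes the logarithmic loss of the earlier explicit construction. Table~\ref{tb:results} compares the rates.

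\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Protocol & Rate, given $K$ & Rate, given $D$ & Explicit\\ \hline\hline
Selectors from polynomials~\cite{CGJK} & $1/(4K\log_K M)$ & same, with $K=D(D+1)$ & yes\\ \hline
Random selectors~\cite{CGJK} & $1/(eK)$ & $1/(eD(D+1))$ & no\\ \hline
\textsc{Probe-plus-Order} & $(1-\eta)/(K+O(K^{2/3}))$ & $(1-\eta)/(D+1)^2$ & yes\\ \hline\hline
Limit for every protocol & $1/(K-O(K^{1/2}))$ & $1/(D(D+1))$ & \\ \hline
\end{tabular}
\caption{Worst-case stable injection rates.}
\label{tb:results}
\end{table}

We work in the model of~\cite{CGJK}, and Section~\ref{sec:model} spells out two conventions that are left implicit there. Names come from a known range, and a packet whose transmission fails stays in its queue. Unlike a selector schedule, our algorithm lets the contents of a queue determine when the link transmits. Its backlog bound is large, and is exponential in the length of the routes, as is the bound in~\cite{CGJK}.

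The algorithm has two parts. First, a long queue serves as memory. We split it into cells by hashing the injection times, and the parity of each cell records whether one particular transmission succeeded. This lets a backlogged link learn which links can disturb it, directly or through a chain of others. It need not learn anything about the links that it disturbs, because conflicts are directed. Second, we construct a schedule of nearly optimal worst-case rate that can be computed from this one-sided view.

The schedule builds on the \emph{column lemma} of Luo, Yu and Zhou~\cite{LYZ}, in which each vertex keeps the edge to its first neighbor in a linear order. They used it to prove the fractional Brualdi--Quinn Massey conjecture on strong edge colorings of bipartite graphs. Weighting the edges by degrees is due to Adnan and Wang~\cite{AW}. Both results concern centralized colorings. We add the one-sided computation and the treatment of low-degree nodes, which cannot send and receive at once. Signalling by deliberate collisions is also a known device, used for example in multi-player bandits~\cite{BP}. Here it has to be done by nodes that have no memory.

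Section~\ref{sec:model} describes the model, and Section~\ref{sec:orders} constructs the schedule. Section~\ref{sec:local} presents the routing algorithm and discusses its optimality. Section~\ref{sec:conclusions} lists open questions. The queueing estimates are proved in the Appendix.

\section{Model and Problem Definition}
\label{sec:model}

\paragraph*{Wireless radio network}

The network is a symmetric directed graph $G=(V,E)$, whose edges are called \emph{links}. Nodes have distinct identifiers in $[n]=\{1,\dots,n\}$, where $n\ge2$ is known. A link $(u,v)$ is named by its \emph{tail} $u$ and its \emph{head} $v$. We write $U$ for the set of all ordered pairs of distinct identifiers, and $m=|U|=n(n-1)$. (In~\cite{CGJK}, a known range of link names is needed to index the columns of the selector.) Let $N(v)$ be the set of neighbors of $v$, let $N[v]=N(v)\cup\{v\}$, and let $\deg v=|N(v)|$.

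Time is divided into rounds $0,1,2,\dots$. In one round a node may transmit one packet over one link. A transmission over $(u,v)$ succeeds exactly when no node of $N[v]\setminus\{u\}$ transmits. Each link has a queue at its tail, and a packet leaves this queue exactly when it is transmitted successfully. Selector schedules rely on this last convention too, since many of their transmissions collide. There is no other feedback.

\paragraph*{Conflict graphs}

A link $y$ \emph{blocks} a link $z=(u,v)$, $z\ne y$, if the tail of $y$ lies in $N[v]$. The \emph{conflict graph} $H$ has vertex set $E$ and an arc $(y,z)$ whenever $y$ blocks $z$. Two links with the same tail block each other. Counting the links with tail in $N[v]$ shows that the maximum in-degree $\Delta^H_{in}$ of $H$ satisfies
\begin{equation}\label{eq:K}
\Delta^H_{in}+1=\max_{v\in V}\sum_{u\in N[v]}\deg u .
\end{equation}
Throughout, $K\ge2$ is an integer bound on this quantity, and $D\ge1$ is an integer bound on the degrees of $G$. We take $K\le n^2$ and $D\le n$, as larger bounds carry no information.

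\paragraph*{Routing protocols}

A protocol is \emph{packet-oblivious} if the action of a node is a function of its hardwired data, the round number, and the injection times and routes of the packets it currently stores. Packets are never modified, and nothing but packets is transmitted. The protocol is \emph{local-knowledge} if the hardwired data consist only of the node's identifier and of parameters such as $n$, $K$ or $D$. In particular, a node is not given the list of its neighbors.

\paragraph*{Adversaries}

Each packet $p$ is injected in some round $\tau(p)$ together with its route, which is a simple path. It is available from the next round on, and it disappears after crossing its last link. Let $\hop(p)$ be the number of links that $p$ has crossed so far. The node holding $p$ reads this number from its own position on the route. Let $L<n$ bound the number of links on a route.

For a positive integer $b$, a \emph{$(\rho,b)$-adversary} injects, in any $t$ consecutive rounds and for any link, at most $\rho t+b$ packets whose routes contain that link. The network is initially empty. A protocol is \emph{stable} if the number of queued packets stays bounded. Our protocol knows neither $b$ nor $L$.

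\section{Linear orders as transmission schedulers}
\label{sec:orders}

In this section we schedule an arbitrary set $F\subseteq E$ of links, while all other links stay silent. Each link may use only the following information.

\begin{definition}
For $z\in F$, let $\Anc(z)$ be the set of links from which $z$ is reachable in the induced subgraph $H[F]$, including $z$ itself. The \emph{view} of $z$ is the graph $H[\Anc(z)]$, together with the names of its links.
\end{definition}

Fix integers $\lambda\ge0$ and $h\ge1$. Put $f(x)=x$ for $x\le\lambda$ and $f(x)=x+1$ for $x>\lambda$. Let $\Omega$ be a positive integer such that
\begin{equation}\label{eq:Omega}
\sum_{u\in N[v]}f(\deg u)\le\Omega\qquad\text{for every }v\in V .
\end{equation}
The schedule is made of \emph{frames}. Each frame has
\[
P=(h+1)(\Omega+h\lambda)
\]
rounds, which we call \emph{slots}.

\subsection{The frame of a linear order}

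A \emph{sender} is the tail of a link of $F$. The links of $F$ that leave a sender $u$ block each other, so they lie in one strongly connected component $C(u)$ of $H[F]$. Define
\[
N_F(u)=\{v\in N(u): v\text{ is the head of a link in }C(u)\},
\qquad \omega(u)=f(|N_F(u)|).
\]
Note that $v\in N_F(u)$ whenever $(u,v)\in F$. Call $u$ \emph{light} if $|N_F(u)|\le\lambda$, and \emph{heavy} otherwise. Since $f$ is increasing, \eqref{eq:Omega} shows that the weights $\omega$ of the senders in any set $N[v]$ add up to at most $\Omega$.

Figure~\ref{fig:frame} turns a linear order $\pi$ of $[n]$ into a frame. A heavy sender gives up the frame if it precedes all of $N_F(u)$. For a light sender this would happen too often. It transmits in that case too, and step~3(b) limits the harm to the links that enter it.

\begin{figure}[ht]
\begin{mdframed}
\begin{enumerate}
\item For each sender $u$, let $g(u)$ be the first node of $N_F(u)$ in $\pi$. The sender $u$ is \emph{chosen} if $(u,g(u))\in F$ and, in addition, $u$ is light or $g(u)$ precedes $u$ in $\pi$.

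\item List the chosen senders by their components $C(u)$, in a topological order (arcs between components point forward). Within a component, sort them by the position of $g(u)$ in $\pi$, and then by identifier. Below, ``earlier'' refers to this list.

\item For each $u$ in the list, in turn:
\begin{enumerate}
\item let $Y$ be the set of slots in $[P]$ that belong to no $I(w)$ with $w$ earlier than $u$ and $w\in N[g(u)]$;
\item for each earlier $w$ with $g(w)=u$, remove from $Y$ all but the $\omega(w)$ smallest elements of $Y\cap I(w)$;
\item let $I(u)$ consist of the $(h+1)\omega(u)$ smallest slots left in $Y$.
\end{enumerate}

\item Each chosen $u$ transmits over $(u,g(u))$ in the slots of $I(u)$.
\end{enumerate}
\end{mdframed}
\caption{The \textsc{Order-Frame} procedure, given $F$ and $\pi$.}
\label{fig:frame}
\end{figure}

We will use the following consequence of step~2.
\begin{quote}
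$(*)$ Suppose that $w$ is earlier than $u$, and that $(u,g(u))$ blocks $(w,g(w))$. Then $C(w)=C(u)$, and $g(w)$ equals or precedes $g(u)$ in $\pi$.
\end{quote}
Indeed, the arc prevents $C(u)$ from coming after $C(w)$.

\begin{lemma}\label{lem:slots}
In step~3(c), at least $(h+1)\omega(u)$ slots are left in $Y$.
\end{lemma}

\begin{proof}
The set $N[g(u)]$ contains $u$, so its other senders have total weight at most $\Omega-\omega(u)$. Hence, after step~3(a),
\[
|Y|\ge P-(h+1)(\Omega-\omega(u))=(h+1)(h\lambda+\omega(u)).
\]

Let $u$ be heavy. If an earlier $w$ had $g(w)=u$, then $(u,g(u))$ would block $(w,u)$. By $(*)$, $u$ would precede $g(u)$ and would not be chosen. So step~3(b) removes nothing, and the claim follows.

Let $u$ be light. Then $\omega(u)\le\lambda$, so $|Y|\ge(h+1)^2\omega(u)$ after step~3(a). The earlier senders $w$ with $g(w)=u$ all lie in $N[u]$, so their sets $I(w)$ were made pairwise disjoint by step~3(a). Since $|I(w)|=(h+1)\omega(w)$, step~3(b) keeps at least a fraction $1/(h+1)$ of each set $Y\cap I(w)$. It therefore keeps at least this fraction of $Y$.
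\end{proof}

Call a slot of $I(w)$ \emph{clear} if it belongs to no $I(u)$ with $u$ chosen and $u\in N[g(w)]\setminus\{w\}$. A transmission of $w$ in a clear slot succeeds. This remains true if some senders leave their slots unused.

\begin{lemma}\label{lem:clear}
Every chosen sender $w$ has at least $h\,\omega(w)$ clear slots.
\end{lemma}

\begin{proof}
Let $v=g(w)$, and let $u\in N[v]\setminus\{w\}$ be chosen. If $u$ is earlier than $w$, then $I(u)\cap I(w)=\emptyset$ by step~3(a) for $w$.

Suppose that $u$ is later than $w$ and $u\ne v$. By $(*)$, we have $C(u)=C(w)$, and $v$ equals or precedes $g(u)$. The node $v$ is a neighbor of $u$ and is the head of the link $(w,v)\in C(u)$. Thus $v\in N_F(u)$, which forces $g(u)=v$. Hence $w\in N[g(u)]$, and $I(u)\cap I(w)=\emptyset$ by step~3(a) for $u$.

The remaining case is that $u=v$ and $u$ is later than $w$. Then $|I(u)\cap I(w)|\le\omega(w)$ by step~3(b) for $u$. So at most $\omega(w)$ of the $(h+1)\omega(w)$ slots of $I(w)$ fail to be clear.
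\end{proof}

\begin{lemma}\label{lem:view}
The frame does not depend on the topological order used in step~2. The slots in which a link $z\in F$ transmits can be computed from the view of $z$, the order $\pi$, and $\lambda,h,\Omega$, in time polynomial in $n$ and $P$.
\end{lemma}

\begin{proof}
Consider which sets $I(w)$ are consulted for a sender $u$. If $w\in N[g(u)]\setminus\{u\}$ is chosen, then $(w,g(w))$ blocks $(u,g(u))$. So either $C(w)=C(u)$, and their relative position is fixed by $\pi$ and the identifiers, or $w$ is earlier in every topological order. By $(*)$, step~3(b) consults only earlier senders of the same component. The first claim follows by induction along the list. We also see that $I(u)$ depends only on senders whose components can reach $C(u)$.

The set $\Anc(z)$ is a union of components, and it contains every link of $F$ that blocks one of its members. Let $u$ be the tail of a link $y\in\Anc(z)$, and let $v$ be the head of a link $y'\in\Anc(z)$. Then $u\in N[v]$ if and only if $y=y'$ or $y$ blocks $y'$. Thus the view determines $N_F(u)$, $\omega(u)$, $g(u)$ and all adjacencies used in step~3 for the senders of $\Anc(z)$. Running the procedure on these senders alone gives the same sets $I(u)$.
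\end{proof}

\subsection{Obtaining a schedule of polynomial length}

We now average over orders. The list of all $n!$ orders would suffice for stability. The following result gives a short list.

\begin{fact}[Indyk~\cite{Ind}]\label{fact:minwise}
There are constants $c_1,c_2\ge1$ with the following property. Let $0<\varepsilon<1/2$, and let $\psi:[q]\to[q]$ be a random function whose values are uniform and $\lceil c_1\log(1/\varepsilon)\rceil$-wise independent. If $x\in X\subseteq[q]$ and $|X|\le\varepsilon q/c_2$, then with probability at least $(1-\varepsilon)/|X|$ we have $\psi(x)<\psi(x')$ for all $x'\in X\setminus\{x\}$.
\end{fact}

Let $q$ be the least prime with $q\ge c_2n/\varepsilon$. For each polynomial $\psi$ over $\mathbb{F}_q$ of degree less than $\lceil c_1\log(1/\varepsilon)\rceil$, order $[n]$ by the values of $\psi$, breaking ties by identifier. This gives a list $\Pi$ of $(n/\varepsilon)^{O(\log(1/\varepsilon))}$ orders. For all $x\in X\subseteq[n]$, the element $x$ is first in $X$ for at least a fraction $(1-\varepsilon)/|X|$ of the list.

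\begin{theorem}\label{thm:schedule}
Assume~\eqref{eq:Omega}, and let $F\subseteq E$. Concatenate the frames of all $\pi\in\Pi$. In this schedule of $P|\Pi|$ rounds, every link of $F$ has at least $(1-\varepsilon)h|\Pi|$ clear slots. Each link can compute its part of the schedule from its view.
\end{theorem}

\begin{proof}
Let $(u,v)\in F$. Put $X=N_F(u)$ if $u$ is light, and $X=N_F(u)\cup\{u\}$ if $u$ is heavy. In both cases $|X|=\omega(u)$, and $X$ does not depend on $\pi$. If $v$ is first in $X$, then $u$ is chosen and $g(u)=v$. This happens for at least $(1-\varepsilon)|\Pi|/\omega(u)$ orders. Each of them gives $h\,\omega(u)$ clear slots by Lemma~\ref{lem:clear}. The last claim is Lemma~\ref{lem:view}.
\end{proof}

\section{A local-knowledge routing algorithm}
\label{sec:local}

To use Theorem~\ref{thm:schedule}, the backlogged links must acquire their views and retain them without any memory. We let them store the views in their queues.

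\subsection{The \textsc{Probe-plus-Order} algorithm}

The parameters of the algorithm are $n,\lambda,h,\Omega$ and $\varepsilon\in(0,1/2)$. Time is divided into \emph{phases} $s=0,1,2,\dots$ of a common length $T$, specified below.

A \emph{test} is a triple $(y,z,\alpha)$, where $y$ and $z$ are distinct elements of $U$, and $\alpha$ is an ordered pair of distinct elements of $U$. It gives $y$ an opportunity to tell $z$ that $\alpha$ is an arc of the conflict graph. A \emph{sweep} lists all tests in lexicographic order. Concatenate $m$ sweeps and number the resulting tests $1,\dots,r$, so that $r\le m^5$. Let $R=2^\ell$ be the least power of two with $R\ge2r+2$.

Write $x_i$ for the $i$-th binary digit of an integer $x\ge0$, where $x_0$ is the least significant digit. Let $\varphi_s(\tau)$ be the $\ell$-bit integer whose digit number $a$, for $0\le a<\ell$, is
\[
\Bigl(s_a+\sum_{i\ge0}s_{\ell+a+i}\,\tau_i\Bigr)\bmod 2 .
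\]
This is convolution hashing~\cite{MNT}, with the phase number in place of a random seed.

\begin{definition}
In phase $s$, the \emph{class} of a packet $p$ is $(\varphi_s(\tau(p))+\hop(p))\bmod R$. For $0\le i\le r$, \emph{cell $i$} of a link consists of the packets in its queue that have class $2i$ and were injected before the phase began.

A link is \emph{active} if its cells $1,\dots,r$ are all nonempty. An active link $z$ \emph{knows} $\alpha$ if, for some $i$, test number $i$ of the current phase is already over, has the form $(y,z,\alpha)$, and cell $i$ of $z$ has even size.
\end{definition}

The algorithm is given in Figure~\ref{fig:routing}. There, $J$ is the least integer with $JP|\Pi|\ge(mr+r+m)/\varepsilon$. The length of a phase is therefore
\begin{equation}\label{eq:T}
T=mr+r+JP|\Pi|+m,\qquad\text{and}\qquad JP|\Pi|\ge(1-\varepsilon)T .
\end{equation}
Cells, activity and knowledge are functions of the round number and of the current queue. Hence the algorithm is packet-oblivious. An element of $U$ with an empty queue does nothing, so a node has to consider only the links for which it holds packets.

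\begin{figure}[ht]
\begin{mdframed}
\begin{enumerate}
\item \emph{Reset} ($mr$ rounds). One round is reserved for each pair $(z,i)\in U\times[r]$. In it, $z$ transmits a packet of its cell $i$ if that cell has odd size.

\item \emph{Probe} ($r$ rounds). Let $(y,z,\alpha)$ be test number $i$. In the $i$-th round,
\begin{itemize}
\item $z$ makes an attempt if it is active;
\item $y$ makes an attempt if it is active and either $\alpha=(y,z)$ or $y$ knows $\alpha$.
\end{itemize}
A link that makes an attempt transmits a packet of its own cell $i$. The one exception is when both links make an attempt and have the same tail. That node then stays silent, and both attempts fail.

\item \emph{Forward} ($JP|\Pi|$ rounds). Every active link takes the arcs that it knows as its view, and follows the schedule of Theorem~\ref{thm:schedule}, repeated $J$ times. In each of its slots it transmits a packet of cell $0$ with the least value of $\hop$, if that cell is nonempty.

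\item \emph{Flush} ($m$ rounds). One round is reserved for each $z\in U$. In it, $z$ transmits a packet with the least injection time in its whole queue, if the queue is nonempty.
\end{enumerate}
\end{mdframed}
\caption{One phase of \textsc{Probe-plus-Order}. Ties between packets are broken by any fixed rule.}
\label{fig:routing}
\end{figure}

\begin{lemma}\label{lem:probe}
Fix a phase, and let $F$ be the set of links that are active at the end of its Reset stage. The set of active links equals $F$ throughout the Probe and Forward stages. Throughout the Forward stage, each $z\in F$ knows exactly the arcs of its view.
\end{lemma}

\begin{proof}
No packet enters a cell during the first three stages. Newly injected packets are excluded by definition. A packet that crosses a link in these stages comes from a cell, so its class was even. Its hop count grows by one and $R$ is even, so its class in the next queue is odd.

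Every transmission of the Reset stage is alone in its round and succeeds. After that stage, cells $1,\dots,r$ of every link have even size. For links of $F$, these sizes are at least $2$. In the next two stages, a cell $i\ge1$ is used only in test $i$, where it loses at most one packet. Thus the links of $F$ stay active, and the others stay inactive. Moreover, after test $i$, cell $i$ of a link that made an attempt has even size exactly when the attempt failed.

In a test $(y,z,\alpha)$ with $z\in F$, the attempt of $z$ fails exactly when $y$ makes an attempt and $y$ blocks $z$. This includes the case of a common tail. So this test makes $z$ know $\alpha$ if and only if
\[
(y,z)\text{ is an arc of }H[F],\quad\text{and either }\alpha=(y,z)\text{ or }y\text{ already knows }\alpha .
\]
Induction over the tests shows that every pair known to $z$ is an arc of $H[F]$ that ends in $\Anc(z)$. Conversely, let $(x,x')$ be an arc of $H[F]$, and let $d$ be the distance from $x'$ to $z$ in $H[F]$. Induction on $d$ shows that $z$ knows this arc after $d+1$ sweeps. If $x'\in\Anc(z)$, then $d\le m-1$. Hence, after the Probe stage, $z$ knows exactly the arcs of $H[F]$ that end in $\Anc(z)$. These are the arcs of its view. The Forward stage uses only cell $0$, so it does not change what $z$ knows.
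\end{proof}

Assume~\eqref{eq:Omega}. By Lemma~\ref{lem:probe}, Theorem~\ref{thm:schedule} and~\eqref{eq:T}, an active link whose cell $0$ stays nonempty makes at least
\begin{equation}\label{eq:service}
J(1-\varepsilon)h|\Pi|\ \ge\ (1-\varepsilon)^2\,\frac hP\,T
\end{equation}
successful transmissions in the Forward stage. The adversary knows the hash functions, and may try to keep some cell empty. In the Appendix we show that this cannot destabilize the network, in the following precise sense.

\begin{lemma}\label{lem:stable}
Assume~\eqref{eq:Omega}. Then \textsc{Probe-plus-Order} is stable against every $(\rho,b)$-adversary with $\rho\le(1-\varepsilon)^3h/P$. The number of queued packets and the time that any packet spends in the network are both at most $(14\,cLm^LT)^2$, where $c=\lceil2R^2b/\varepsilon\rceil+4R^3T$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
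Let $0<\eta<1$, and consider networks with identifiers in $[n]$ in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item With parameters that depend only on $n$, $K$ and $\eta$, \textsc{Probe-plus-Order} is stable on every network with $\Delta^H_{in}+1\le K$, against every $(\rho,b)$-adversary with $\rho\le(1-\eta)/\Lambda(K)$.
\item With parameters that depend only on $n$, $D$ and $\eta$, it is stable on every network of maximum degree at most $D$, against every $(\rho,b)$-adversary with $\rho\le(1-\eta)/(D+1)^2$.
\end{enumerate}
For fixed $\eta$, the backlog and the packet delay are at most $b^2n^{O(L)}$. A node then computes its action in round $t$ in time polynomial in $n$, $\log (t+2)$ and the number of packets it holds.
\end{theorem}

\begin{proof}
Put $\varepsilon=\eta/4$. We use two choices of parameters.

The first choice is $\lambda=0$ and $h=\lceil1/\varepsilon\rceil$, so that $P/h\le\Omega/(1-\varepsilon)$. The left side of~\eqref{eq:Omega} is at most $\sum_{u\in N[v]}(\deg u+1)$. In part~2 we can therefore take $\Omega=(D+1)^2$. In part~1, each neighbor of $v$ has degree at least $1$, so~\eqref{eq:K} gives $2\deg v\le K$. The sum is then at most $K+\deg v+1$, and we can take $\Omega=\lfloor3K/2\rfloor+1$.

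The second choice is $\lambda=h=\kappa=\lceil K^{1/3}\rceil$. By~\eqref{eq:K}, at most $K/(\kappa+1)$ nodes of $N[v]$ have degree greater than $\kappa$. Thus we can take $\Omega=K+\lfloor K/(\kappa+1)\rfloor$, and
\[
\frac Ph\le\frac{\kappa+1}{\kappa}\Bigl(K+\frac K{\kappa+1}+\kappa^2\Bigr)=K+\frac{2K}{\kappa}+\kappa^2+\kappa .
\]

In part~1, use the choice that attains the minimum in $\Lambda(K)$. Since $(1-\varepsilon)^4\ge1-\eta$, both stability claims follow from Lemma~\ref{lem:stable}. For fixed $\eta$, the numbers $P$, $|\Pi|$, $R$ and $T$ are polynomial in $n$. The remaining claims then follow from Lemmas~\ref{lem:stable} and~\ref{lem:view}.
\end{proof}

Taking $\eta=1/K$ in part~1 gives a single protocol that is stable up to the rate $1/(K+O(K^{2/3}))$.

\subsection{Optimality of the \textsc{Probe-plus-Order} algorithm}
\label{sec:optimality}

Let $\rho_{\mathrm{conf}}(K)$ be the supremum of the rates $\rho$ with the following property. For every $n$, some deterministic packet-oblivious local-knowledge protocol is stable on all networks with identifiers in $[n]$ and $\Delta^H_{in}+1\le K$, against all $(\rho,b)$-adversaries. Define $\rho_{\deg}(D)$ in the same way for networks of maximum degree at most $D$.

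\begin{corollary}\label{cor:sharp}
We have
\[
K-O(K^{1/2})\le\frac1{\rho_{\mathrm{conf}}(K)}\le K+O(K^{2/3})
\qquad\text{and}\qquad
D(D+1)\le\frac1{\rho_{\deg}(D)}\le(D+1)^2 .
\]
The same bounds hold if the protocols may use memory, randomness and the full topology.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. For the lower bounds we use the complete network, as in~\cite[Theorem~6]{CGJK}. On $D+1$ nodes it has $D(D+1)$ links, and at most one transmission succeeds in any round. Injecting $\lfloor\rho(t+1)\rfloor-\lfloor\rho t\rfloor$ one-hop packets into each link in round $t$ defines a $(\rho,1)$-adversary. If $\rho D(D+1)>1$, the backlog grows without bound under every protocol. This network has $\Delta^H_{in}+1=D(D+1)$. Finally, the largest $D$ with $D(D+1)\le K$ satisfies $D(D+1)\ge K-2\sqrt K-1$.
\end{proof}

Thus global knowledge improves the worst-case rate by a factor of at most $1+o(1)$. On a particular network it may still help much more. The global-knowledge protocol of~\cite{CGJK} is stable for $\rho<1/\chi(H)$, and we do not claim to match this on every network.

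The improvement cannot be obtained from better selectors. An $(M,K,\gamma)$-universally strong selector~\cite{CGJK} is a family of subsets of $[M]$. For every $A\subseteq[M]$ with $|A|\le K$ and every $a\in A$, at least a fraction $\gamma/K$ of its sets meet $A$ exactly in $a$. It yields stability for $\rho<\gamma/K$. Choose a $K$-set $A$ and an element $a\in A$ uniformly at random. A fixed set of size $xM$ meets $A$ exactly in $a$ with probability at most $x(1-x)^{K-1}(M/(M-K+1))^{K-1}$. As in the classical analysis of slotted Aloha, this expression is largest at $x=1/K$. Hence
\[
\gamma\le\Bigl(1-\frac1K\Bigr)^{K-1}\Bigl(\frac M{M-K+1}\Bigr)^{K-1},
\]
and the right side tends to $1/e$ when $K\to\infty$ and $M/K^2\to\infty$.

\section{Conclusions and future work}
\label{sec:conclusions}

The worst-case stable rate of packet-oblivious routing with local knowledge is $(1+o(1))/K$, as it is for unrestricted protocols. The lower-order terms remain open. In particular, we do not know whether $\rho_{\deg}(D)=1/(D(D+1))$.

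Our algorithm is not meant to be practical, since its phases are polynomially long with a large exponent. It would be interesting to reach the same rates with a backlog polynomial in $L$, or with phases whose length is polynomial in $K$ and $\log n$. Another question is whether the factor $e$ can be removed when nodes cannot read injection times.

\begin{thebibliography}{99}

\bibitem{AW} E.~Adnan and R.~Wang. Strong edge coloring of bipartite graphs with restricted Ore-degree. arXiv:2612.15484, 2026.

\bibitem{AAFLLK} M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu and J.~Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. \emph{J. ACM} 48(1):39--69, 2001.

\bibitem{BKRSW} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan and D.~P.~Williamson. Adversarial queuing theory. \emph{J. ACM} 48(1):13--38, 2001.

\bibitem{BP} E.~Boursier and V.~Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In \emph{NeurIPS}, 2019.

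\bibitem{CKR} B.~S.~Chlebus, D.~R.~Kowalski and M.~A.~Rokicki. Adversarial queuing on the multiple access channel. \emph{ACM Trans. Algorithms} 8(1), 2012.

\bibitem{CGJK} V.~Cholvi, P.~Garncarek, T.~Jurdzi\'nski and D.~R.~Kowalski. Optimal packet-oblivious stable routing in multi-hop wireless networks. arXiv:1909.12379, 2019. Statements are quoted from this version. See also: Stable routing scheduling algorithms in multi-hop wireless networks, \emph{Theoret. Comput. Sci.} 921:20--35, 2022.

\bibitem{GJK18} P.~Garncarek, T.~Jurdzi\'nski and D.~R.~Kowalski. Local queuing under contention. In \emph{DISC}, 2018.

\bibitem{GJK19} P.~Garncarek, T.~Jurdzi\'nski and D.~R.~Kowalski. Stable memoryless queuing under contention. In \emph{DISC}, 2019.

\bibitem{Ind} P.~Indyk. A small approximately min-wise independent family of hash functions. \emph{J. Algorithms} 38(1):84--90, 2001.

\bibitem{Kes} T.~Kesselheim. Dynamic packet scheduling in wireless networks. arXiv:1203.1226, 2012.

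\bibitem{LYZ} R.~Luo, G.~Yu and X.~Zhou. The Brualdi--Quinn conjecture on strong edge-coloring holds fractionally and asymptotically. arXiv:2611.10883, 2026.

\bibitem{MNT} Y.~Mansour, N.~Nisan and P.~Tiwari. The computational complexity of universal hashing. \emph{Theoret. Comput. Sci.} 107(1):121--133, 1993.

\bibitem{SS} D.~Shah and J.~Shin. Randomized scheduling algorithm for queueing networks. arXiv:0908.3670, 2009.

\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

Throughout the Appendix we assume~\eqref{eq:Omega}, and fix an execution against a $(\rho,b)$-adversary with
\[
\rho\le\mu:=(1-\varepsilon)^3h/P<1 .
\]
With $c$ as in Lemma~\ref{lem:stable}, let $W=2^k$ be the least power of two with $W\ge7cLm^LT$. Divide the phases, starting from phase $0$, into \emph{windows} of $R^2W$ consecutive phases. Put
\[
Z=R^2WT\quad\text{(the number of rounds in a window)},\qquad B=cW .
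\]
The definition of $c$ gives
\begin{equation}\label{eq:B}
B\ge2R^2bW/\varepsilon\qquad\text{and}\qquad B\ge4RZ .
\end{equation}
These quantities occur only in the analysis. Probabilities below are merely a way of counting the phases of a window.

\begin{lemma}\label{lem:hash}
Let $s$ be a uniformly random phase of a fixed window. For each $\tau$, the value $\varphi_s(\tau)$ is uniform in $\{0,\dots,R-1\}$. If $\tau\not\equiv\tau'\pmod W$, then $\varphi_s(\tau)$ and $\varphi_s(\tau')$ are independent.
\end{lemma}

\begin{proof}
The lowest $2\ell+k$ digits of $s$ are uniform and independent, and the others are fixed. Conditional on all digits $s_i$ with $i\ge\ell$, the digits $s_0,\dots,s_{\ell-1}$ make $\varphi_s(\tau)$ uniform.

Let $i_0<k$ be the lowest position in which $\tau$ and $\tau'$ differ. Digit $a$ of the bitwise sum $\varphi_s(\tau)\oplus\varphi_s(\tau')$ equals $s_{\ell+a+i_0}$ plus a function of higher digits of $s$. Here $\ell+a+i_0<2\ell+k$. Revealing the digits of $s$ from high to low shows that the bitwise sum is uniform. It depends only on the digits $s_i$ with $i\ge\ell$, so it is independent of $\varphi_s(\tau)$. Hence the pair $(\varphi_s(\tau),\varphi_s(\tau'))$ is uniform.
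\end{proof}

\begin{lemma}\label{lem:window}
Suppose that, at the start of a window, the queue of a link $z$ contains a set $X$ of at least $B$ packets with $\hop\le j$, all injected within $W^2$ consecutive rounds. Then at least $\mu Z$ packets that have $\hop\le j$ in this queue leave it during the window.
\end{lemma}

\begin{proof}
Since $\rho<1$ and $b$ is an integer, at most $b$ packets of $X$ were injected in any one round. So each residue class modulo $W$ contains the injection times of at most $bW$ packets of $X$.

For a phase $s$ of the window and $0\le i\le r$, let $X_i(s)$ be the number of packets $p\in X$ with $\varphi_s(\tau(p))+\hop(p)\equiv2i\pmod R$. Here $\hop(p)$ is taken at the start of the window. Let $s$ be uniformly random. By Lemma~\ref{lem:hash}, $X_i(s)$ is a sum of $|X|$ indicators, each with mean $1/R$. Two of them are independent unless the injection times are congruent modulo $W$, in which case their covariance is at most $1/R$. Thus the variance of $X_i(s)$ is at most $|X|bW/R$. Chebyshev's inequality gives
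\[
\Pr\Bigl[X_i(s)<\frac{|X|}{2R}\Bigr]\le\frac{4RbW}{|X|}.
\]
There are $r+1\le R/2$ values of $i$. By~\eqref{eq:B}, at least a fraction $1-\varepsilon$ of the phases therefore satisfy $X_i(s)\ge|X|/(2R)\ge2Z$ for all $i$.

At most $Z$ packets leave the queue during the window. So, throughout each of these phases, every cell of $z$ contains a packet of $X$. In particular $z$ is active, and its cell $0$ always contains a packet with $\hop\le j$. By~\eqref{eq:service} and the rule of the Forward stage, at least $(1-\varepsilon)^2hT/P$ packets with $\hop\le j$ leave the queue in such a phase. Summing over at least $(1-\varepsilon)R^2W$ phases proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:stable}}

Lemma~\ref{lem:window} applies only to packets whose injection times are close together. We first bound the backlog for as long as no packet is old. We then use this bound to show that no packet ever becomes old.

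Let $t^*$ be the first round $t$ at whose start some packet $p$ with $t-\tau(p)>W^2$ is still queued. Put $t^*=\infty$ if there is no such round. At the start of any round $t<t^*$, all queued packets were injected within the preceding $W^2$ rounds.

\paragraph*{The backlog up to round $t^*$}

We use induction on the hop count, as in the analysis of Nearest-To-Source in wired networks~\cite{AAFLLK}. Let $Q_j(z,t)$ be the number of packets with $\hop\le j$ in the queue of $z$ at the start of round $t$. Define $S_{-1}=0$ and $S_j=m(3B+S_{j-1})$. We claim that
\[
\sum_{z}Q_j(z,t)\le S_j\qquad\text{for all rounds }t\le t^* .
\]
This is trivial for $j=-1$. Let $j\ge0$, and fix $z$ and $t\le t^*$. Let $t_0\le t$ be the last round at which a window starts and $Q_j(z,t_0)<B$. It exists, because round $0$ qualifies.

Consider the packets that join the queue of $z$ with $\hop\le j$ during the rounds $[t_0,t)$. Each joins it only once, since routes are simple. At most $\rho(t-t_0)+b$ of them were injected during these rounds. The others were in the network at the start of round $t_0$ with $\hop\le j-1$, so there are at most $S_{j-1}$ of them.

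At least $(t-t_0)/Z-2$ complete windows lie in $[t_0+Z,t)$. Each of them starts before $t^*$. By the choice of $t_0$, each starts with at least $B$ packets with $\hop\le j$ in the queue of $z$. Hence Lemma~\ref{lem:window} applies to all of them, and
\[
Q_j(z,t)\le B+\rho(t-t_0)+b+S_{j-1}-\mu(t-t_0-2Z)
\le B+b+2Z+S_{j-1}\le3B+S_{j-1}.
\]
Summing over the at most $m$ links proves the claim. Every queued packet has $\hop\le L-1$, and $m\ge2$. So, up to round $t^*$, the total backlog is at most
\[
S_{L-1}=3B(m+m^2+\dots+m^L)\le S:=6cWm^L .
\]

\paragraph*{No packet becomes old}

Suppose that $t^*$ is finite, and let $p$ be a packet that witnesses this. By minimality, $\tau(p)=t^*-W^2-1$. Let $A$ be the set of packets queued at the start of round $\tau(p)+1$. Then $p\in A$ and $|A|\le S$. The set $A$ contains every packet with injection time at most $\tau(p)$ that is still undelivered at that moment. The choice of $W$ gives
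\[
(LS+1)T\le7cLm^LT\cdot W\le W^2 .
\]
Thus the $W^2$ rounds of $[\tau(p)+1,t^*)$ contain at least $LS$ complete phases, and $p$ is queued throughout them.

In each of these phases, consider the link that holds $p$ when the Flush stage begins. In its reserved round, this link successfully transmits a packet with injection time at most $\tau(p)$, that is, a packet of $A$. So the packets of $A$ cross at least $LS$ links in total before round $t^*$. However, each of them crosses at most $L$ links, and $p$ crosses fewer than $L$ because it is still queued. This is a contradiction.

Therefore $t^*=\infty$. Every packet is delivered within $W^2$ rounds, and the backlog never exceeds $S\le W^2$. Since $W\le14cLm^LT$, the lemma follows. \qed

\end{document}
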